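Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Finiteness Principle for the $K$-Functional of Learning Theory under Arbitrary Distributions

Error bounds for support vector machines depend on a $K$-functional, which is usually estimated under regularity assumptions on the distribution. For every kernel of Sobolev type we characterize this $K$-functional and the regularization error, with and without offset, up to constants independent of the distribution. Each is equivalent to an extremal length problem for configurations of a bounded number of points. The main step is a finiteness principle of Whitney type for pointwise inequalities in $H^s(\mathbb R^n)$, valid on arbitrary sets and for all $s>n/2$. The same proof gives the finiteness principle for the Zygmund classes of every order.

## 1. Introduction

A learning algorithm tries to recover a decision rule from examples whose distribution is unknown.

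Let $X\subset\mathbb R^n$ be compact, let $Y=\{-1,1\}$, and let $\rho$ be a Borel probability measure on $Z=X\times Y$ with marginal $\rho_X$. Let $K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. From a sample $\{(x_i,y_i)\}_{i=1}^N$ the support vector machine computes

$$
\arg\min_{g\in\mathcal H_K}\Big(\frac1N\sum_{i=1}^N\big(1-y_ig(x_i)\big)_+^p+\lambda\|g\|_K^2\Big),\qquad \lambda>0,\ 1\le p<\infty. \tag{1.1}
$$

Write $\mathcal E(g)=\int_Z(1-yg(x))_+^p\,d\rho$, and let $\mathcal E^*$ be the infimum of $\mathcal E$ over measurable functions. The analysis of (1.1) (see [1, 2]) leads to the regularization error and the $K$-functional

$$
\mathcal D(\lambda)=\inf_{g\in\mathcal H_K}\big(\mathcal E(g)-\mathcal E^*+\lambda\|g\|_K^2\big), \tag{1.2}
$$

$$
K(f,\lambda)=\inf_{g\in\mathcal H_K}\big(\|f-g\|_{L^p(\rho_X)}+\lambda\|g\|_K^2\big). \tag{1.3}
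$$

We write $\overline{\mathcal D}$ and $\overline K$ when an unpenalized offset $b\in\mathbb R$ may be added to $g$.

Sheng and Xiang [3] bounded $K$ and $\overline K$ from above when $\rho_X$ is the surface measure of a sphere, and proposed to reach other marginals through their distortion from that measure. Smale and Zhou [4] related the decay of such functionals to interpolation spaces. Loustau [5] obtained rates from the Besov smoothness of the Bayes rule. For Gaussian kernels of varying width, [6, 7] give sufficient conditions in terms of the distance to the opposite class.

However, distances between the classes cannot determine (1.2). Two parallel hyperplanes at distance $\delta$ with opposite labels admit a function with $yg(x)\ge1$ and $C^2$ norm $O(\delta^{-1})$ on a bounded region. Three such hyperplanes with alternating labels require a $C^2$ norm of order $\delta^{-2}$. For an arbitrary marginal, a description of (1.2) or (1.3) contains Whitney's problem of describing the traces of smooth functions on an arbitrary set.

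For $C^{m,\omega}$, Whitney's problem is answered by the finiteness principle, which was formulated by Brudnyi and Shvartsman [8] and proved in general by Fefferman [9, 10]. It says that data can be fitted as soon as every subset of a fixed finite size can be fitted with bounded norm. Versions with convex constraints appear in [11, 12]. For the Sobolev spaces $L^{m,\tau}(\mathbb R^n)$, traces are described in [13], and sums with $L^\tau(\rho_X)$ in [14, 15]. These results assume $\tau>n$, so they include a Hilbert space only when $n=1$. Traces of Besov spaces of low smoothness are treated in [16].

The present paper has two aims. The first is a finiteness principle for inequalities in $H^s(\mathbb R^n)$ in the whole range $s>n/2$. The second is to deduce two-sided descriptions of $K$, $\overline K$, $\mathcal D$, and $\overline{\mathcal D}$ for every $\rho$.

Several ingredients have predecessors. The frames of Section 3 and their ordering are modeled on the bases and labels of [9, 11]. Trees are central in [12], which treats a norm that does not vary along the tree. Sobolev norms are described by majorants in [17, 18], and averaging over dyadic structures goes back at least to [19]. The new steps are a selection theorem on trees with arbitrary weights and with norms that change with the scale (Lemma 3.4), and a gluing procedure whose constant does not grow with the number of scales (Lemma 3.6).

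Section 2 gives the notations and the results. Section 3 contains the lemmas, and Section 4 completes the proofs. We write $A\sim B$ if $C^{-1}B\le A\le CB$, and $\sharp S$ for the cardinality of $S$.

## 2. Notations and Results

The results are stated in terms of a fixed wavelet basis.

### 2.1. Notations

Let $1\le\tau\le\infty$ and $s>n/\tau$, and fix an integer $m>s$. The Besov space $B^s_\tau=B^s_{\tau,\tau}(\mathbb R^n)$ has the norm

$$
\|g\|_{B^s_\tau}=\|g\|_\tau+\big\|\big(2^{ls}\omega_m(g,2^{-l})_\tau\big)_{l\ge0}\big\|_{\ell^\tau}, \tag{2.1}
$$

where $\omega_m$ is the modulus of smoothness of order $m$. It embeds in a space of bounded Hölder functions. The space $B^s_2$ is $H^s$, and $B^s_\infty$ is the Hölder–Zygmund class.

Fix a Daubechies tensor product basis of class $C^m$. We denote its elements of level $j\ge0$ by $\psi_I$, $I\in\mathcal I_j$, with the scaling functions included at level $0$. They are normalized as translates of $\psi(2^j\cdot)$, where $\psi$ runs over finitely many compactly supported generators. A *weight* is a family $a=(a_I)$ of nonnegative numbers such that

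$$
\|a\|:=\big\|\big(2^{j(s-n/\tau)}a_I\big)_{j\ge0,\,I\in\mathcal I_j}\big\|_{\ell^\tau}<\infty. \tag{2.2}
$$

Every $g\in B^s_\tau$ has a pointwise absolutely convergent expansion (see [20, Chapter 6])

$$
g=\sum_Ig_I\psi_I,\qquad \|(|g_I|)\|\le C\|g\|_{B^s_\tau}. \tag{2.3}
$$

The *length* of a finite configuration $\sum_it_i\delta_{x_i}$ with respect to $a$ is

$$
L_a\Big(\sum_it_i\delta_{x_i}\Big)=\sum_Ia_I\Big|\sum_it_i\psi_I(x_i)\Big|. \tag{2.4}
$$

We say that $K$ is of *Sobolev type* $s>n/2$ if $\mathcal H_K$ is the space of restrictions of $H^s(\mathbb R^n)$ to $X$, with an equivalent norm. The Matérn and Laplace kernels are examples. By the trace theorem, so are the zonal kernels on $S^q$ with coefficients $a_l\sim(1+l)^{-\beta}$, $\beta>q$, where $n=q+1$ and $s=(\beta+1)/2$. These include the kernels in the theorems of [3].

### 2.2. Main Results

**Theorem 2.1.** *There is an integer $k=k(n,m)$ with the following property. Let $\Gamma\subset\mathbb R^n\times Y$ and $c:\Gamma\to\mathbb R$ be arbitrary. Suppose that a weight $a$ satisfies*

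$$
\sum_{i=1}^kt_ic(x_i,y_i)\le L_a\Big(\sum_{i=1}^kt_iy_i\delta_{x_i}\Big)\quad\text{for all }(x_i,y_i)\in\Gamma,\ t_i\ge0. \tag{2.5}
$$

*Then there is $g\in B^s_\tau$ with $\|g\|_{B^s_\tau}\le C\|a\|$ and*

$$
yg(x)\ge c(x,y)\quad\text{for all }(x,y)\in\Gamma. \tag{2.6}
$$

*Conversely, if $g\in B^s_\tau$ satisfies (2.6), then (2.5) holds for a weight with $\|a\|\le C\|g\|_{B^s_\tau}$. The constant $C$ depends only on $n,m,s,\tau$, and the wavelet basis.*

By separation of convex sets, (2.5) says that any $k$ of the constraints can be met by a function with $|g_I|\le a_I$. The analogous statement for general feature maps is false. For example, any $N-1$ vertices of a simplex with $N$ vertices centered at the origin make some linear functional positive, while all $N$ do not.

Now let $K$ be of Sobolev type $s$, and take $\tau=2$. For $1\le p\le\infty$ and a real Borel function $f\in L^p(\rho_X)$, define

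$$
\Omega(f,\lambda)=\inf\big(\|\xi\|_{L^p(\rho_X)}+\lambda\|a\|^2\big). \tag{2.7}
$$

The infimum is over all weights $a$ and Borel functions $\xi:X\to[0,\infty]$ such that

$$
\sum_{i=1}^{2k}t_if(x_i)\le\sum_{i=1}^{2k}|t_i|\xi(x_i)+L_a\Big(\sum_{i=1}^{2k}t_i\delta_{x_i}\Big),\qquad x_i\in X,\ t_i\in\mathbb R, \tag{2.8}
$$

with $0\cdot\infty=0$. For $1\le p<\infty$, define

$$
\mathcal M(\lambda)=\inf\Big(\int_Z\xi^p\,d\rho-\mathcal E^*+\lambda\|a\|^2\Big). \tag{2.9}
$$

Here the infimum is over all weights $a$ and Borel functions $\xi:Z\to[0,\infty]$ such that

$$
\sum_{i=1}^{2k}t_i\xi(x_i,y_i)+L_a\Big(\sum_{i=1}^{2k}t_iy_i\delta_{x_i}\Big)\ge1,\qquad (x_i,y_i)\in Z,\ t_i\ge0,\ \sum_it_i=1. \tag{2.10}
$$

We obtain $\overline\Omega$ by imposing (2.8) only when $\sum t_i=0$, and $\overline{\mathcal M}$ by imposing (2.10) only when $\sum t_iy_i=0$.

**Theorem 2.2.** *Let $K$ be of Sobolev type. Then*

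$$
K(f,\lambda)\sim\Omega(f,\lambda),\qquad\overline K(f,\lambda)\sim\overline\Omega(f,\lambda), \tag{2.11}
$$

$$
\mathcal D(\lambda)\sim\mathcal M(\lambda),\qquad\overline{\mathcal D}(\lambda)\sim\overline{\mathcal M}(\lambda), \tag{2.12}
$$

*with constants independent of $\rho$, $f$, $p$, and $\lambda>0$.*

Condition (2.10) asks that every labeled configuration of at most $2k$ points have total length at least one. Thus (2.12) is an analogue of the classical equality between the capacity of a condenser and the modulus of the curves joining its plates (see [21] for moduli). The number of points does not grow as $\lambda\to0$, however irregular $\rho$ may be. The formulas do retain an optimization over $a$ and $\xi$, and our value of $k$ is very large.

The next two consequences involve no weights. Let

$$
\Phi(x,u)=\int_Y(1-yu)_+^p\,d\rho(y\mid x)-\inf_{u'\in\mathbb R}\int_Y(1-yu')_+^p\,d\rho(y\mid x),
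$$

so that $\mathcal E(g)-\mathcal E^*=\int_X\Phi(x,g(x))\,d\rho_X$. Given a Borel partition $X_1,\dots,X_N$ of $X$ and a set $S\subset\{1,\dots,N\}$, let $\mathcal D_S$ be (1.2) with this integral restricted to $\bigcup_{j\in S}X_j$.

**Corollary 2.3.** *If $K$ is of Sobolev type, then*

$$
\max_{\sharp S\le k}\mathcal D_S(\lambda)\le\mathcal D(\lambda)\le C\sum_{\sharp S\le k}\mathcal D_S(\lambda), \tag{2.13}
$$

*where $C$ is independent of $\rho$, $\lambda$, $N$, and the partition. In particular, $\mathcal D(\lambda)=O(\lambda^\beta)$ if and only if this rate holds on every union of at most $k$ parts.*

**Corollary 2.4.** *Let $s>0$ and $E\subset\mathbb R^n$, and let $J(x)$, $x\in E$, be closed intervals. Suppose that for every $S\subset E$ with $\sharp S\le k$ there is $g_S$ with $\|g_S\|_{B^s_\infty}\le1$ and $g_S(x)\in J(x)$ on $S$. Then there is $g$ with $\|g\|_{B^s_\infty}\le C(n,m,s)$ and $g(x)\in J(x)$ on $E$.*

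When the intervals are points, Corollary 2.4 is due to Fefferman [10] for noninteger $s$, and to Shvartsman [22] for $s=1$. The Zygmund classes of integer order $s\ge2$ belong to the finiteness problem of [8], and we know of no earlier proof for them in general dimension.

## 3. Some Lemmas

The first two lemmas concern Gaussian elimination at a varying scale.

Let $\mathcal P$ be the space of polynomials of degree less than $m$ on $\mathbb R^n$, and let $D=\dim\mathcal P$. List the multi-indices of order less than $m$ as $\gamma_1,\dots,\gamma_D$, so that $d_\alpha=|\gamma_\alpha|$ is nondecreasing. Given a *base point* $x$, a scale $\ell>0$, and $z\in\mathcal P^*$, put

$$
z^\alpha=z\big((\cdot-x)^{\gamma_\alpha}\big),\qquad|z|_{x,\ell}=\max_\alpha|z^\alpha|\ell^{-d_\alpha}. \tag{3.1}
$$

The *pivot* of $z\ne0$ at scale $\ell$ is the smallest index attaining this maximum. Since $d_\alpha$ is nondecreasing, the pivot cannot increase when $\ell$ increases.

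For $A\subset\{1,\dots,D\}$, we say that $z$ *vanishes on* $A$ if $z^\alpha=0$ for all $\alpha\in A$. The *rank* of $A$ is

$$
r(A)=\sum_{\alpha\in A}2^{D-\alpha}\in\{0,\dots,2^D-1\}.
$$

An *$A$-frame* at $(x,\ell)$ is a family $(\varphi_\alpha)_{\alpha\in A}$ of nonzero functionals such that $\varphi_\alpha$ has pivot $\alpha$ and vanishes on $A\cap[1,\alpha)$. It has *size at least* $\sigma$ if $|\varphi_\alpha|_{x,\ell}\ge\sigma$ for all $\alpha\in A$. The empty frame is allowed.

**Lemma 3.1.** *Let $(\varphi_\alpha)$ be an $A$-frame at $(x,\ell)$ of size at least $\sigma>0$. For each $z\in\mathcal P^*$ there are numbers $q_\alpha$ such that $z'=z-\sum q_\alpha\varphi_\alpha$ vanishes on $A$ and*

$$
\sum|q_\alpha|\le2^D|z|_{x,\ell}/\sigma,\qquad|z'|_{x,\ell}\le2^D|z|_{x,\ell}.
$$

*Proof.* Eliminate the coordinates $\alpha\in A$ in increasing order. Since $\alpha$ is the pivot of $\varphi_\alpha$, the functional subtracted at each step has norm at most that of the current remainder. Hence each step at most doubles the norm. It does not disturb the coordinates already eliminated. □

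**Lemma 3.2.** *Let $z\ne0$ vanish on $A$, and let $(\varphi_\alpha)$ be an $A$-frame at $(x,\ell)$ of size at least $|z|_{x,\ell}$. For every $\ell'\ge\ell$ there are a set $A'$ with $r(A')>r(A)$ and an $A'$-frame at $(x,\ell')$ of size at least $|z|_{x,\ell'}$, with the following property. Each member $\varphi'$ of the new frame is a multiple, with a factor in $(0,1]$, of $z$ or of some $\varphi_\alpha$, and*

$$
|\varphi'|_{x,h}\le|z|_{x,h},\qquad\ell\le h\le\ell'. \tag{3.2}
$$

*Proof.* We omit $x$ from the notation. Let $\beta_0\notin A$ be the pivot of $z$ at scale $\ell'$. For $\alpha\in A$ with $\alpha<\beta_0$, let $\alpha'\le\alpha$ be the pivot of $\varphi_\alpha$ at scale $\ell'$. If $\alpha'\ne\alpha$, then $\alpha'\notin A$.

Let $\beta$ be the least of $\beta_0$ and all these changed pivots $\alpha'\ne\alpha$. Put

$$
A'=(A\cap[1,\beta))\cup\{\beta\}.
$$

Since $\beta\notin A$, we have $r(A')>r(A)$.

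For $\alpha\in A\cap[1,\beta)$ select $\varphi_\alpha$. Its pivot is unchanged, by the minimality of $\beta$. For the index $\beta$ select $z$ if $\beta=\beta_0$, and otherwise a $\varphi_\alpha$ with $\beta=\alpha'<\alpha<\beta_0$. In either case this functional vanishes on $A\cap[1,\beta)$. The selected functionals therefore form an $A'$-frame at scale $\ell'$.

Every selected $\varphi_\alpha$ has pivot less than $\beta_0$ at all scales $h\in[\ell,\ell']$. Consequently,

$$
\frac{|\varphi_\alpha|_h}{|\varphi_\alpha|_{\ell'}}\le\Big(\frac{\ell'}h\Big)^{d_{\beta_0}}\le\frac{|z|_h}{|z|_{\ell'}}.
$$

Multiply $\varphi_\alpha$ by $|z|_{\ell'}/|\varphi_\alpha|_{\ell'}$. The displayed inequality gives (3.2), and its case $h=\ell$ shows that the factor is at most one. □

We next consider a finite rooted tree. Write $u\preceq v$ if $u$ equals $v$ or is a descendant of $v$, and write $v^+$ for the parent of $v$. A formal node $*$ serves as the parent of the root. The tree carries the following data.

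- Each node $v\ne*$ has a closed axis-parallel cube $Q_v$ of side $\ell_v$, and $\ell_u\le\ell_v$ whenever $u\preceq v$.
- Each leaf $i$ has a point $x_i$, a sign $y_i$, and a number $c_i$, and $x_i\in Q_v$ whenever $i\preceq v\ne *$.

Let $\|P\|_v=\max_{Q_v}|P|$, and let $|\cdot|_v$ be the dual norm. By scaling and the equivalence of norms on $\mathcal P$, there is $C_0=C_0(n,m)\ge1$ such that

$$
|z|_{x,\ell_v}\le|z|_v\le C_0|z|_{x,\ell_v},\qquad x\in Q_v. \tag{3.3}
$$

A *flow* is a real vector $t=(t_i)$ indexed by the leaves, and $\sharp t$ is the size of its support. It is *carried by* $v$ if its support lies below $v$. Inequalities between flows are coordinatewise. We put $c\cdot t=\sum c_it_i$ and define elements of $\mathcal P^*$ by

$$
z(t)=\sum_it_iy_i\delta_{x_i},\qquad z_v(t)=\sum_{i\preceq v}t_iy_i\delta_{x_i}.
$$

We call $z(t)$ the *output* of $t$. The next lemma removes one leaf from a large flow at a bounded cost.

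**Lemma 3.3.** *There are $k_0$ and $C_1\ge1$, depending only on $n$ and $m$, with the following property. For every flow $t\ge0$ with $\sharp t>k_0$ there is a flow $t'\ge0$, whose support is a proper subset of that of $t$, such that*

$$
z(t')=z(t),\qquad c\cdot t'=c\cdot t,\qquad|z_v(t')|_v\le C_1|z_v(t)|_v\quad\text{for all }v\ne*.
$$

*Proof.* By inserting nodes with the same cube as their parent, we may assume that each node has at most two children. Put $M=2^{(D+1)(D+2)}$ and $k_0=2^M$.

For a path $u_0\prec\dots\prec u_H$ from a leaf to the root, let $t^h$ be the restriction of $t$ to the leaves below $u_h$. Call $h\ge1$ *active* if $t^h\ne t^{h-1}$. Since $\sharp t>2^M$, we can choose the path to have at least $M$ active indices. Use the base point $x=x_{u_0}$, and put

$$
|z|_{(h)}=|z|_{x,\ell_{u_h}},\qquad\sigma_h=|z(t^h)|_{(h)},\qquad\Lambda=3\cdot2^D.
$$

For $0\le h\le H+1$, let $\mathcal F_h$ consist of the linear combinations $e$ of the flows $t^j$, $j\le\min(h,H)$, such that

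$$
0\le e\le\tfrac32t,\qquad|z_{u_j}(e)|_{(j)}\le\Lambda\sigma_j\quad\text{for all }j<h. \tag{3.4}
$$

*Step 1. Every integer interval $[h_0,H]$ splits into at most $2^D$ intervals $[h,h')$, each of which has a flow $e\in\mathcal F_{h'}$ with $|e-t^h|\le\frac12t^h$.*

We construct a sequence of states. A state consists of an index $h$, a set $A$, and flows $e$ and $e_\alpha$ $(\alpha\in A)$ in $\mathcal F_h$, subject to two conditions.

- We have $|e-t^h|\le\frac12t^h$, and $z(e)$ vanishes on $A$.
- The outputs $z(e_\alpha)$ form an $A$-frame at $(x,\ell_{u_h})$ of size at least $|z(e)|_{(h)}$.

The first state is $h=h_0$, $A=\emptyset$, $e=t^{h_0}$.

Given a state, let $h'\ge h$ be the first index with $|z(e)|_{(h')}>\Lambda\sigma_{h'}$. If there is none, put $h'=H+1$ and stop. In both cases $e\in\mathcal F_{h'}$, because $z_{u_j}(e)=z(e)$ for $j\ge h$.

If $h'\le H$, apply Lemma 3.2 to $z(e)$ with $\ell'=\ell_{u_{h'}}$, and multiply the corresponding flows by the factors it provides. We obtain a set $A'$ of larger rank and flows $e'_\alpha$ whose outputs form an $A'$-frame of size at least $|z(e)|_{(h')}>\Lambda\sigma_{h'}$. By (3.2), these flows belong to $\mathcal F_{h'}$. Lemma 3.1 then gives

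$$
e'=t^{h'}-\sum q_\alpha e'_\alpha,\qquad\sum|q_\alpha|\le\tfrac13,
$$

where $z(e')$ vanishes on $A'$ and $|z(e')|_{(h')}\le2^D\sigma_{h'}$. We have $|e'-t^{h'}|\le\frac12t^{h'}$. Also $e'\in\mathcal F_{h'}$, since $1+\Lambda/3\le\Lambda$. This is the next state.

The rank increases each time, so there are at most $2^D$ states. Their intervals $[h,h')$ give the required partition.

*Step 2. Nested intervals.* Start with $I_0=[0,H]$. Suppose that $I_\nu$ has left endpoint $h_\nu$ and contains $M_\nu\ge2$ active indices. Apply Step 1 from the first active index greater than $h_\nu$, and intersect the resulting intervals with $I_\nu$. One of the intersections, which we call $I_{\nu+1}$, contains at least

$$
(M_\nu-1)2^{-D}\ge M_\nu2^{-D-1}
$$

active indices. By the choice of $M$, we obtain nonempty intervals $I_1\supset\dots\supset I_{D+2}$, with flows $e^\nu$ satisfying $|e^\nu-t^{h_\nu}|\le\frac12t^{h_\nu}$. The supports of the $t^{h_\nu}$ increase strictly. Put $h_*=h_{D+2}$. Every $e^\nu$ is carried by $u_{h_*}$ and satisfies the bounds (3.4) for $j\le h_*$.

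*Step 3. Removing a leaf.* The $D+2$ vectors $(z(e^\nu),c\cdot e^\nu)$ are linearly dependent. Hence there is $e=\sum q_\nu e^\nu$ with $\max|q_\nu|=1$, $z(e)=0$, and $c\cdot e=0$.

Choose a leaf $i_\nu$ in the support of $t^{h_\nu}$ but outside that of $t^{h_{\nu-1}}$. The matrix $(e^{\nu'}_{i_\nu}/t_{i_\nu})$ is triangular, with entries at most $3/2$ and diagonal entries at least $1/2$. Therefore

$$
\varrho:=\max_{t_i>0}|e_i|/t_i
$$

is bounded below by a positive number depending only on $D$.

We claim that $|z_v(e)|_v\le C|z_v(t)|_v$ at every node. For $v=u_j$ with $j\le h_*$, this follows from (3.3) and (3.4). For $j>h_*$, we have $z_{u_j}(e)=z(e)=0$. Below a node off the path, $e$ is a multiple of $t$ with a factor of modulus at most $\frac32(D+2)$. This proves the claim, and one of the two flows $t\pm e/\varrho$ has all the required properties. □

Iterating Lemma 3.3 gives a constant that grows with the number of leaves. The following lemma removes this dependence.

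**Lemma 3.4.** *There are $k$ and $C$, depending only on $n$ and $m$, with the following property. Let $\mu_v\ge0$ for $v\ne*$, and suppose that*

$$
c\cdot t\le\sum_{v\ne*}\mu_v|z_v(t)|_v\qquad\text{whenever }t\ge0,\ \sharp t\le k. \tag{3.5}
$$

*Then there are polynomials $P_v\in\mathcal P$, with $P_*=0$, such that*

$$
\|P_v-P_{v^+}\|_v\le C\mu_v\ \text{ for all }v\ne*,\qquad y_iP_i(x_i)\ge c_i\ \text{ for all leaves }i. \tag{3.6}
$$

*Proof.* Put

$$
k_r=(D+1)^rk_0,\qquad k=k_{2^D},\qquad\kappa_r=2^D-r,\qquad N_v(t)=\sum_{u\prec v}\mu_u|z_u(t)|_u.
$$

Each $N_v$ is a seminorm. For a flow $t\ge0$ carried by $v$, (3.5) gives

$$
c\cdot t\le N_v(t)\qquad\text{if }z(t)=0\text{ and }\sharp t\le k. \tag{3.7}
$$

*Step 1. Packets.* A *packet of rank $r$ born at* $w\ne*$ is a pair $(t,b)$ with the following two properties.

- The flow $t\ge0$ is carried by $w$, and $\sharp t\le k_r$, $z(t)\ne0$, $N_w(t)\le b$.
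- For some base point $x=x_i$ with $i\preceq w$, the output $z(t)$ vanishes on a set $A$ of rank $r$. Moreover, there are flows $0\le e_\alpha\le t$ with $N_w(e_\alpha)\le b$, whose outputs form an $A$-frame at $(x,\ell_w)$ of size at least $|z(t)|_{x,\ell_w}$.

The second property is automatic for $r=0$. Positive multiples of packets are packets. The *budget* of the packet at a node $v\succeq w$ is

$$
b_v=b+C_0\sum_{w\preceq u\prec v}\mu_u|z(t)|_u\ \ge N_v(t). \tag{3.8}
$$

For $\theta\ge0$, call a polynomial $P$ *$\theta$-good at* $v$ if every packet born at or below $v$ satisfies

$$
c\cdot t-z(t)(P)-\kappa_rb_v\le\theta|z(t)|_v, \tag{3.9}
$$

where $r$ is its rank. At $v=*$ we use only $\theta=0$, with right side zero. By (3.5) and (3.8), the zero polynomial is $0$-good at $*$.

*Step 2. Two observations.* Fix $v\ne*$.

(a) Consider a packet of rank $r$, with base point $x$, born at $w\preceq v$. There are a set $A'$ with $r(A')>r$ and flows $0\le e_\alpha\le t$ with $N_v(e_\alpha)\le b_v$, whose outputs form an $A'$-frame at $(x,\ell_v)$ of size at least $|z(t)|_{x,\ell_v}$.

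Indeed, apply Lemma 3.2 between the scales $\ell_w$ and $\ell_v$. The resulting flows satisfy $N_w(e_\alpha)\le b$. For $w\preceq u\prec v$, (3.2) and (3.3) give $|z(e_\alpha)|_u\le C_0|z(t)|_u$. No other node contributes to $N_v(e_\alpha)$.

(b) Suppose that $P$ is $\theta$-good at $v$. Then every flow $t\ge0$ carried by $v$ with $\sharp t\le k$ satisfies

$$
c\cdot t-z(t)(P)\le C_2N_v(t)+\theta|z(t)|_v,\qquad C_2=2^DC_1^k. \tag{3.10}
$$

Indeed, at most $k$ applications of Lemma 3.3 produce a flow $\tilde t$ with $\sharp\tilde t\le k_0$ and $N_v(\tilde t)\le C_1^kN_v(t)$. They change neither the output nor $c\cdot t$. If the output is zero, use (3.7). Otherwise $(\tilde t,N_v(\tilde t))$ is a packet of rank zero born at $v$, and (3.9) applies.

*Step 3. Halving $\theta$.* Define

$$
\varepsilon=\frac1{10C_2},\qquad\eta=\frac{\varepsilon}{2^DC_0(D+2)},\qquad R=\eta^{-D-3}.
$$

We claim that if $P$ is $\theta$-good at $v$ and $\theta>0$, then $P+U$ is $(\theta/2)$-good at $v$ for some $U$ with $\|U\|_v\le R\theta$.

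Suppose not. Each packet restricts $U$ to a closed half-space. By Helly's theorem, at most $D+1$ of these half-spaces already have no common point in the compact ball $\|U\|_v\le R\theta$. Denote the flows, outputs, ranks, and budgets at $v$ of the corresponding packets by $t^j,z_j,r_j,b_j$. Put

$$
\Delta_j=c\cdot t^j-z_j(P)-\kappa_{r_j}b_j.
$$

By the minimax theorem, some nonnegative combination of the inequalities $\Delta_j-z_j(U)\le\theta|z_j|_v/2$ fails throughout the ball. We discard the packets with coefficient zero and absorb the other coefficients into the packets. After normalization,

$$
\sum_j|z_j|_v=1,\qquad\sum_j\Delta_j>\frac\theta2+R\theta\Big|\sum_jz_j\Big|_v. \tag{3.11}
$$

Since $\Delta_j\le\theta|z_j|_v$, it follows that $|\sum_jz_j|_v\le1/R$.

For some $h\in\{1,\dots,D+2\}$, the interval $(\eta^{h+1},\eta^h]$ contains none of the numbers $|z_j|_v$. The set $J=\{j:|z_j|_v>\eta^h\}$ is nonempty, because $\eta<1/(D+1)$. Put $t=\sum_{j\in J}t^j$ and $b=\sum_{j\in J}b_j$. Then

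$$
N_v(t)\le b,\qquad|z(t)|_v\le(D+2)\eta^{h+1},\qquad\sum_{j\notin J}\Delta_j\le\varepsilon\theta. \tag{3.12}
$$

Let $r$ be the largest of the ranks $r_j$, $j\in J$. Apply (a) to a packet in $J$ of that rank. We obtain a base point $x$, a set $A'$ of rank $r'>r$, and flows $0\le e_\alpha\le t$ with $N_v(e_\alpha)\le b$. Their outputs form an $A'$-frame at $(x,\ell_v)$ of size at least $\sigma=\eta^h/C_0$.

By Lemma 3.1 and (3.12), there is $e=\sum q_\alpha e_\alpha$ with $\sum|q_\alpha|\le\varepsilon$ such that $z(t-e)$ vanishes on $A'$ and $|z(t-e)|_{x,\ell_v}\le\varepsilon\sigma$. Split $t=t'+t''$, where

$$
t'=\frac{t-e}{1+\varepsilon},\qquad t''=\frac{\varepsilon t+e}{1+\varepsilon}.
$$

Since $|e|\le\varepsilon t$ and $N_v(e)\le\varepsilon b$, we have

$$
\begin{aligned}
&t/2\le t'\le t,&&N_v(t')\le b,&&|z(t')|_v\le\varepsilon,\\
&0\le t''\le t,&&N_v(t'')\le2\varepsilon b,&&|z(t'')|_v\le2\varepsilon.
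\end{aligned}
$$

Both flows have at most $(D+1)k_r\le k_{r'}\le k$ nonzero entries.

If $z(t')\ne0$, then $(t',b)$ is a packet of rank $r'$ born at $v$, with the flows $e_\alpha/2$ providing the frame. We use (3.9) in that case, and (3.7) if $z(t')=0$. Since $1\le\kappa_{r'}\le\kappa_r-1$, both cases give

$$
c\cdot t'-z(t')(P)\le(\kappa_r-1)b+\varepsilon\theta.
$$

For the remainder, (3.10) gives

$$
c\cdot t''-z(t'')(P)\le2\varepsilon C_2b+2\varepsilon\theta\le b+2\varepsilon\theta.
$$

Adding these inequalities and using $\kappa_{r_j}\ge\kappa_r$ for $j\in J$, we find $\sum_{j\in J}\Delta_j\le3\varepsilon\theta$. By (3.12), $\sum_j\Delta_j\le4\varepsilon\theta<\theta/2$. This contradicts (3.11) and proves the claim.

*Step 4. Descent.* Suppose that $P_{v^+}$ is $0$-good at $v^+$. By (3.8), it is $\theta$-good at $v$ with $\theta=2^DC_0\mu_v$. If $\theta=0$, take $P_v=P_{v^+}$. Otherwise iterate Step 3 and pass to the limit. This gives a polynomial $P_v$ that is $0$-good at $v$, with $\|P_v-P_{v^+}\|_v\le2R\theta$.

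Starting from $P_*=0$, we obtain all the $P_v$ in this way. At a leaf $i$, the unit flow at $i$ with $b=0$ is a packet of rank zero born at $i$. For this packet, (3.9) reads $c_i\le y_iP_i(x_i)$. □

The last two lemmas connect trees with functions. Let $\mathcal Q_j$ be the family of overlapping cubes $2^{-j}(\mathbf l+[-1,1]^n)$, $\mathbf l\in\mathbb Z^n$. We write $2Q$ for the concentric double of $Q$.

**Lemma 3.5.** *For every weight $a$ there are numbers $\hat a_Q\ge0$, $Q\in\bigcup_{j\ge0}\mathcal Q_j$, with the following properties.*

(i) *If $h=\sum h_I\psi_I$ with $|h_I|\le a_I$, then there are $R_Q\in\mathcal P$ with $|h-R_Q|\le\hat a_Q$ on $2Q$. One may take $R_Q=0$ for $Q\in\mathcal Q_0$.*

(ii) *The functions $G_j=\sum_{Q\in\mathcal Q_j}\hat a_Q\mathbf 1_Q$ satisfy $\|(2^{js}\|G_j\|_\tau)_j\|_{\ell^\tau}\le C\|a\|$. Moreover, $\sup_{Q\in\mathcal Q_j}\hat a_Q\to0$ as $j\to\infty$.*

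*Proof.* For $Q\in\mathcal Q_j$, let $a_{i,Q}$ be the largest $a_I$ with $I\in\mathcal I_i$ and $\operatorname{supp}\psi_I\cap2Q\ne\emptyset$. Put

$$
\hat a_Q=C\sum_{i\ge0}\min(1,2^{(i-j)m})\,a_{i,Q}.
$$

The part $h_i$ of $h$ at level $i$ satisfies $|\partial^\gamma h_i|\le C2^{i|\gamma|}a_{i,Q}$ on $2Q$ for $|\gamma|\le m$. Take for $R_Q$ the Taylor polynomial of degree $m-1$ of $\sum_{i<j}h_i$ at the center of $Q$. This proves (i).

The support of a wavelet of level $i$ meets $2Q$ for at most $C\max(1,2^{(j-i)n})$ cubes $Q\in\mathcal Q_j$. With $A_i=2^{i(s-n/\tau)}\|(a_I)_{I\in\mathcal I_i}\|_{\ell^\tau}$, we therefore have

$$
2^{j(s-n/\tau)}\|(\hat a_Q)_{Q\in\mathcal Q_j}\|_{\ell^\tau}\le C\sum_{i<j}2^{-(j-i)(m-s)}A_i+C\sum_{i\ge j}2^{-(i-j)(s-n/\tau)}A_i.
$$

Since $n/\tau<s<m$, Young's inequality and the bounded overlap of the cubes give (ii). □

Fix a nonnegative $\chi\in C_c^\infty((-1,1)^n)$ whose integer translates sum to one. By scaling we obtain a partition of unity $(\chi_Q)_{Q\in\mathcal Q_j}$ for each $j$. A *chain of level* $j$ is a sequence $v=(Q_0,\dots,Q_j)$ with $Q_i\in\mathcal Q_i$ and $\bigcap_iQ_i\ne\emptyset$. We write $|v|=j$ and

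$$
W_v=\chi_{Q_0}\chi_{Q_1}\cdots\chi_{Q_j}. \tag{3.13}
$$

The parent $v^+$ is obtained by deleting the last cube. Chains that end in the same cube but differ earlier are kept distinct.

**Lemma 3.6.** *We have $\sum_{|v|=j}W_v=1$ and $\sum_{u^+=v}W_u=W_v$. Moreover,*

$$
\sum_{|v|=j}|\partial^\gamma W_v(x)|\le C2^{j|\gamma|},\qquad|\gamma|\le m, \tag{3.14}
$$

*where $C$ is independent of $j$ and $x$.*

*Proof.* Sequences of cubes with empty intersection give the product zero, so we may sum over all sequences. The two identities follow.

By the Leibniz rule, $\partial^\gamma W_v$ is a sum over the assignments of the $|\gamma|$ differentiations to the levels $0,\dots,j$. For a fixed assignment, the sum of absolute values over $v$ is a product over the levels. A level that receives no differentiation contributes exactly one. A level $i$ that receives $d\ge1$ differentiations contributes at most $(C2^i)^d$. The total is at most $(C\sum_{i\le j}2^i)^{|\gamma|}$. □

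## 4. Proof of the Main Results

We take $k$ from Lemma 3.4. We shall use the following observation several times. If $g$ satisfies the constraints (2.6) at $(x_1,y_1),\dots,(x_k,y_k)$ and $|g_I|\le a_I$, then for $t_i\ge0$

$$
\sum_it_ic(x_i,y_i)\le\sum_it_iy_ig(x_i)\le L_a\Big(\sum_it_iy_i\delta_{x_i}\Big). \tag{4.1}
$$

*Proof of Theorem 2.1.* The converse assertion follows from (2.3) and (4.1).

For the direct assertion, note that a closed ball of $B^s_\tau$ is compact for locally uniform convergence. This follows from the Hölder embedding, the Arzelà–Ascoli theorem, and Fatou's lemma. By the finite intersection property, it suffices to treat a finite set $\Gamma$ and to satisfy (2.6) up to an arbitrarily small error, with the norm bound $C\|a\|$.

Fix a level $J$. To each chain $v=(Q_0,\dots,Q_J)$ attach one leaf for every $(x,y)\in\Gamma$ with $x\in\bigcap_iQ_i$. This leaf carries the data $x$, $y$, $c(x,y)$, and the cube $Q_J$. Retain only the chains that have an attached leaf below them. The result is a finite family of finite trees.

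Give each retained chain its last cube. The trees then satisfy the assumptions of Section 3. Define

$$
\mu_v=\hat a_{Q_j}+\hat a_{Q_{j-1}}\qquad\text{for }v=(Q_0,\dots,Q_j),
$$

where the second term is omitted if $j=0$. For a leaf $i$ with cube $Q_J$, put $\mu_i=\hat a_{Q_J}$.

We verify (3.5) in each tree. Let $t\ge0$ and $\sharp t\le k$. Choose the signs in $h=\sum\pm a_I\psi_I$ so that

$$
\sum_it_iy_ih(x_i)=L_a\Big(\sum_it_iy_i\delta_{x_i}\Big).
$$

Let $R_Q$ be given by Lemma 3.5(i). For a chain $v$ ending in $Q_j$ put $R_v=R_{Q_j}$. For a leaf $i$ put $R_i=R_{Q_J}+h(x_i)-R_{Q_J}(x_i)$, and let $R_*=0$. Along a chain we have $Q_j\subset2Q_{j-1}$, so $\|R_v-R_{v^+}\|_v\le\mu_v$ at every node. By (2.5) and telescoping,

$$
c\cdot t\le\sum_it_iy_iR_i(x_i)=\sum_{v\ne*}z_v(t)(R_v-R_{v^+})\le\sum_{v\ne*}\mu_v|z_v(t)|_v.
$$

Lemma 3.4 now provides polynomials $P_v$ satisfying (3.6). For the chains that were not retained, put $P_v=P_{v^+}$ successively. Define

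$$
F=\sum_{|v|=J}W_vP_v=\sum_{j=0}^JF_j,\qquad F_j=\sum_{|v|=j}W_v(P_v-P_{v^+}). \tag{4.2}
$$

The two expressions for $F$ agree by Lemma 3.6.

Let $(x,y)\in\Gamma$. Every chain of level $J$ with $W_v(x)>0$ has a leaf for $(x,y)$, and $F(x)$ is a convex combination of the corresponding values $P_v(x)$. Hence (3.6) gives

$$
yF(x)\ge c(x,y)-C\sup_{Q\in\mathcal Q_J}\hat a_Q. \tag{4.3}
$$

The error tends to zero as $J\to\infty$, by Lemma 3.5(ii).

It remains to bound the norm. Put $G_{-1}=0$. On the support of $W_v$, $|v|=j$, we have $\mu_v\le G_j+G_{j-1}$. Markov's inequality, (3.6), and (3.14) therefore give

$$
|\partial^\gamma F_j|\le C2^{j|\gamma|}(G_j+G_{j-1}),\qquad|\gamma|\le m.
$$

It follows that $\|F_j\|_\tau\le C\|G_j+G_{j-1}\|_\tau$ and

$$
2^{ls}\omega_m(F,2^{-l})_\tau\le C\sum_j\min\big(2^{(l-j)s},2^{(j-l)(m-s)}\big)\,2^{js}\|G_j+G_{j-1}\|_\tau.
$$

By Young's inequality and Lemma 3.5(ii), $\|F\|_{B^s_\tau}\le C\|a\|$, with $C$ independent of $J$ and $\Gamma$. Together with (4.3), this completes the proof. □

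*Proof of Theorem 2.2.* Let $g\in\mathcal H_K$. Extend it to $\mathbb R^n$ with $H^s$ norm at most $C\|g\|_K$, and put $a_I=|g_I|$. Then (2.8) holds with $\xi=|f-g|$, and (2.10) holds with $\xi(x,y)=(1-yg(x))_+$. Replacing $g$ by $g+b$ in these choices of $\xi$ preserves the inequalities when $\sum t_i=0$ and $\sum t_iy_i=0$, respectively. Since $\mathcal E(g+b)-\mathcal E^*\ge0$, each right side of (2.11) and (2.12) is at most a constant times the left side.

Conversely, let $(\xi,a)$ be admissible with a finite value. For (2.8), take

$$
\Gamma=\{\xi<\infty\}\times Y,\qquad c(x,y)=yf(x)-\xi(x).
$$

For (2.10), take $\Gamma=\{\xi<\infty\}$ and $c=1-\xi$. In both cases (2.5) holds. Theorem 2.1 gives $g\in\mathcal H_K$ with $\|g\|_K\le C\|a\|$ and, respectively,

$$
|f-g|\le\xi\ \text{ on }X\qquad\text{or}\qquad(1-yg(x))_+\le\xi(x,y)\ \text{ on }Z. \tag{4.4}
$$

No constant multiplies $\xi$ in (4.4). In the second case we therefore have $0\le\mathcal E(g)-\mathcal E^*\le\int\xi^pd\rho-\mathcal E^*$. This proves $K\le C\Omega$ and $\mathcal D\le C\mathcal M$.

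Now suppose that $(\xi,a)$ is admissible only for $\overline\Omega$ or $\overline{\mathcal M}$, and keep the same $\Gamma$ and $c$. For a configuration $\pi=(x_i,y_i,t_i)_{i\le k}$ in $\Gamma$, with $t_i\ge0$, put

$$
\sigma(\pi)=\sum_it_iy_i,\qquad d(\pi)=\sum_it_ic(x_i,y_i)-L_a\Big(\sum_it_iy_i\delta_{x_i}\Big).
$$

We claim that there is $b\in\mathbb R$ with $d(\pi)\le b\,\sigma(\pi)$ for all $\pi$. If $\sigma(\pi)=0$, this holds by admissibility. If $\sigma(\pi)=1$ and $\sigma(\pi')=-1$, admissibility applies to the union of the two configurations, which has at most $2k$ points. The subadditivity of $L_a$ then gives $d(\pi)+d(\pi')\le0$.

When both labels occur in $\Gamma$, any $b$ between the finite numbers $\sup_{\sigma=1}d$ and $\inf_{\sigma=-1}(-d)$ proves the claim, by homogeneity. The case of a single label $y$ arises only for (2.10). There $c\le1$, and $b=y$ suffices.

By the claim, (2.5) holds for the function $c(x,y)-by$. Theorem 2.1 gives (4.4) with $g+b$ in place of $g$, and the remaining two inequalities follow. □

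*Proof of Corollary 2.3.* The left inequality holds because $\Phi\ge0$.

For the right inequality, choose any $g_S\in\mathcal H_K$ for $\sharp S\le k$, and extend these functions as above. Put $a_I=\max_S|(g_S)_I|$. Then $\|a\|^2\le C\sum_S\|g_S\|_K^2$. Impose the constraints

$$
\min_{S\ni j}g_S(x)\le g(x)\le\max_{S\ni j}g_S(x),\qquad x\in X_j,\ 1\le j\le N.
$$

Any $k$ of them are satisfied by one of the $g_S$, so (2.5) follows from (4.1). Theorem 2.1 gives a function $g$ satisfying all of them, with $\|g\|_K^2\le C\sum_S\|g_S\|_K^2$. Since $\Phi(x,\cdot)$ is convex and nonnegative,

$$
\Phi(x,g(x))\le\sum_{S\ni j}\Phi(x,g_S(x)),\qquad x\in X_j.
$$

Integrating and taking the infimum over the $g_S$ gives (2.13). □

*Proof of Corollary 2.4.* Take $\tau=\infty$. By (2.3), the wavelet coefficients of all the functions $g_S$ are bounded by the single weight $a_I=C2^{-js}$, $I\in\mathcal I_j$. Each finite endpoint of an interval $J(x)$ defines a constraint of the form (2.6). Any $k$ of these constraints are satisfied by some $g_S$. Hence (4.1) gives (2.5), and Theorem 2.1 applies. □
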